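# A Telescoping Proof of the Equivalence of SDSOS\*, SONC\* and SA\* on the Boolean Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kurpisz and de Wolff that the Schmüdgen-like hierarchies SDSOS\*, SONC\* and SA\* are polynomially equivalent on the Boolean hypercube. One telescoping sum shows that, in every degree, all three equal the cone spanned by the products of the constraints. Like the original proof, ours uses $x_i\ge0$ and $1-x_i\ge0$ as constraints. We also settle the case of the looser box constraints $N\pm x_i\ge0$ with $N>1$, which appear in the original statement. There SDSOS\* and SONC\* remain equivalent, but SA\* is strictly stronger.

## 1. Introduction

A *Binary Constrained Polynomial Optimization Problem (BCPOP)* asks for

$$\min\{f(\mathbf x)\ :\ g(\mathbf x)\ge0\ \text{ for all } g\in\mathcal G\},$$

where $f$ is a real polynomial and $\mathcal G$ is a finite set of real polynomials that includes the *hypercube constraints* $\pm(x_i^2-x_i)$. To certify a lower bound $\lambda$, one writes $f-\lambda$ as a sum of constraints, each multiplied by a nonnegative polynomial from a fixed *ground set*. Bounding the degree of the summands produces a hierarchy of relaxations.

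We consider three ground sets. The *SDSOS* hierarchy of Ahmadi and Majumdar [AM19] uses sums of binomial squares. The *SONC* hierarchy uses the sums of nonnegative circuit polynomials of Iliman and de Wolff [IdW16]. The *Sherali–Adams (SA)* hierarchy [SA90] uses products of the polynomials $x_i$ and $1-x_i$. Allowing products of constraints in place of single constraints gives the *Schmüdgen-like* versions SDSOS\*, SONC\* and SA\*.

The main result of Kurpisz and de Wolff [KdW19, Section 5] is that these three systems are polynomially equivalent for BCPOPs. In one direction, they show that a circuit polynomial depends on few variables, so that it can be expanded over all assignments to them. In the other, they combine a simulation theorem with the degree bound of Dressler, Kurpisz and de Wolff [DKdW18, Theorem 4.3]. That bound rests on interpolation, a Gröbner basis argument for the ideal of the hypercube, and a SONC decomposition of the elements of this ideal. We know of no other proof.

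It is known that, once box constraints are present, constant multipliers suffice to certify strict positivity in *some* degree. This goes back to Krivine [Kri64] and Handelman [Han88]; see [RVZ21, Theorem 3] for its use with SONC and SDSOS. Laurent and Sun [LS14] study Handelman's hierarchy on the hypercube and compare it with SA.

### Our Results

We compare proof systems as in [KdW19].

**Definition 1.1.** A system $P$ *contains* a system $Q$ if every degree $d$ certificate in $Q$ can be replaced by a degree $O(d)$ certificate in $P$, for the same polynomial and the same constraints. Two systems are *polynomially equivalent* if each contains the other.

In Theorem 3.1 we show that constant multipliers replace SDSOS, SONC and SA multipliers in the *same* degree. The equivalence follows at once. The proof writes a nonnegative circuit polynomial as a telescoping sum of products of constraints, and uses its nonnegativity only at the point $(1,\dots,1)$. It needs no degree bound, interpolation, vanishing ideal or circuit number, and it invokes no earlier theorem.

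One hypothesis needs care. Section 5 of [KdW19] lists the box constraints $N\pm x_i$ with $N>1$. Its proof, however, relies on [DKdW18, Lemma 4.5], whose proof treats $x_i$ and $1-x_i$ as constraints. We make this assumption explicit. It does not change the feasible set, and some assumption of this kind is necessary: with $N>1$ alone the equivalence is false. Section 4, which Theorem 3.1 does not need, proves the containments among the three systems that survive without the assumption and refutes the others.

| Box constraints in $\mathcal G$ | Dependencies | Reference |
|---|---|---|
| $x_i$ and $1-x_i$ | SDSOS\*, SONC\* and SA\* are equal in every degree | Theorem 3.1 |
| $1\pm x_i$ | All three are polynomially equivalent | Theorem 4.2 |
| $N\pm x_i$ with $N>1$, or none | SDSOS\* and SONC\* are polynomially equivalent and strictly contained in SA\* | Theorem 4.2, Proposition 4.3 |

As a by-product, the unstarred systems SDSOS and SONC are also polynomially equivalent on the hypercube. One of these two containments was shown in [KdW19].

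## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ for the $i$-th unit vector. Throughout, $\mathcal G\subset\mathbb R[x_1,\dots,x_n]$ is a finite set that contains $1$ and $\pm(x_i^2-x_i)$ for all $i\in[n]$. It may contain arbitrary further constraints.

A *$\mathcal G$-product* is a product of elements of $\mathcal G$, with repetitions allowed. The *truncated preprime* $\mathrm{Prep}_d(\mathcal G)$ consists of the nonnegative linear combinations of $\mathcal G$-products of degree at most $d$. Clearly

$$\mathrm{Prep}_k(\mathcal G)\cdot\mathrm{Prep}_l(\mathcal G)\subseteq\mathrm{Prep}_{k+l}(\mathcal G).\tag{2.1}$$

We describe a ground set GEN by its *generators*. The polynomials with a *GEN\* certificate of degree $d$* form the convex cone

$$\mathrm{GEN}^*_d(\mathcal G)=\operatorname{cone}\{\,sG\ :\ s\text{ a generator},\ G\text{ a }\mathcal G\text{-product},\ \deg(sG)\le d\,\}.$$

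The cone $\mathrm{GEN}_d(\mathcal G)$ is defined in the same way with $G\in\mathcal G$. For SONC and SDSOS it makes no difference whether one bounds the degree of each generator or of their sum, because leading forms of nonnegative polynomials cannot cancel.

### 2.1. Sums of Nonnegative Circuit Polynomials

A *circuit polynomial* has the form

$$s=b\,\mathbf x^{\beta}+\sum_{j=0}^r c_j\,\mathbf x^{\alpha(j)},\qquad b\in\mathbb R,\quad c_j>0,\tag{2.2}$$

where the $\alpha(j)\in(2\mathbb N)^n$ are the vertices of a simplex of dimension $r\ge1$, and $\beta\in\mathbb N^n$ lies in its relative interior. The generators of SONC are the circuit polynomials that are nonnegative on $\mathbb R^n$, together with the *monomial squares* $c\,\mathbf x^{2\gamma}$, $c\ge0$.

Since $\beta$ is a convex combination of the $\alpha(j)$ with positive weights, we have $0<\deg\mathbf x^\beta\le\deg s$, and

$$\text{every variable that occurs in some }\mathbf x^{\alpha(j)}\text{ occurs in }\mathbf x^\beta.\tag{2.3}$$

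### 2.2. Scaled Diagonally Dominant Sums of Squares

The generators of SDSOS are the *binomial squares* $(a\mathbf x^\gamma+a'\mathbf x^\delta)^2$ with $a,a'\in\mathbb R$. Such a square is either a monomial square or a nonnegative circuit polynomial with vertices $2\gamma,2\delta$ and $\beta=\gamma+\delta$. Thus every SDSOS generator is a SONC generator, as noted in [KdW19, Lemma 4.1].

### 2.3. Sherali–Adams

For $I,J\subseteq[n]$ put $\mathbf x_I=\prod_{i\in I}x_i$ and $\overline{\mathbf x}_J=\prod_{j\in J}(1-x_j)$. The generators of SA are the products $\mathbf x_I\overline{\mathbf x}_J$. In [KdW19] the SA program over the degree $d$ cone carries the label $2d$, which does not affect Definition 1.1.

## 3. Hierarchies on the Boolean Hypercube

In this section we prove the main theorem.

**Theorem 3.1.** *Suppose that $x_i,\,1-x_i\in\mathcal G$ for all $i\in[n]$. Then for every $d\in\mathbb N$,*

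$$\mathrm{SDSOS}^*_d(\mathcal G)=\mathrm{SONC}^*_d(\mathcal G)=\mathrm{SA}^*_d(\mathcal G)=\mathrm{Prep}_d(\mathcal G).$$

*In particular, the three systems are polynomially equivalent.*

*Proof.* The constant $1$ is a generator of each ground set, so each of the three cones contains $\mathrm{Prep}_d(\mathcal G)$. For the converse it suffices, by (2.1), to show that every generator $s$ of degree $k$ lies in $\mathrm{Prep}_k(\mathcal G)$.

Monomials and SA generators are themselves $\mathcal G$-products. Every remaining generator is a nonnegative circuit polynomial (2.2). Since $s(\mathbf 1)=b+\sum_jc_j$, we have

$$s=s(\mathbf 1)\,\mathbf x^\beta+\sum_{j=0}^r c_j\big(\mathbf x^{\alpha(j)}-\mathbf x^\beta\big).\tag{3.1}$$

The first term lies in $\mathrm{Prep}_k(\mathcal G)$ because $s(\mathbf 1)\ge0$.

By (2.3) we can pass from $\mathbf x^{\alpha(j)}$ to $\mathbf x^\beta$ by first lowering all positive exponents to $1$ and then raising exponents, one unit at a time. Hence $\mathbf x^{\alpha(j)}-\mathbf x^\beta$ is a telescoping sum of terms

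$$mx_i^2-mx_i=m\,(x_i^2-x_i)\qquad\text{and}\qquad m-mx_i=m\,(1-x_i),\tag{3.2}$$

where $m$ is a monomial. These terms are $\mathcal G$-products. Their degree is at most $k$, since every monomial along the way divides $\mathbf x^{\alpha(j)}$ or $\mathbf x^\beta$. Thus $s\in\mathrm{Prep}_k(\mathcal G)$. ∎

**Example 3.2.** The Motzkin polynomial $1+x^4y^2+x^2y^4-3x^2y^2$ vanishes at $(1,1)$. The proof rewrites it as

$$(1+x)(1-x)+(x^2+x^2y)(1-y)+(x^2y^2+xy^2)(x^2-x)+(x^2y^2+x^2y)(y^2-y).$$

**Corollary 3.3.** *Let $\mathcal G$ be as in Theorem 3.1, and let GEN be any ground set with $1\in\mathrm{GEN}^*_e(\mathcal G)$. Then $\mathrm{SA}^*_d(\mathcal G)\subseteq\mathrm{GEN}^*_{d+e}(\mathcal G)$ for every $d$.*

*Proof.* Multiply the certificate for $1$ by an element of $\mathrm{SA}^*_d(\mathcal G)=\mathrm{Prep}_d(\mathcal G)$. ∎

For these $\mathcal G$ we recover the statement of [KdW19, Theorem 5.1] that a Schmüdgen-like hierarchy with an $O(n)$ degree bound on the hypercube contains SA\*. The bound is needed only for $n=1$ and the constant polynomial $1$.

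## 4. Weaker Box Constraints

We now drop the assumption $x_i,\,1-x_i\in\mathcal G$.

### 4.1. Containments that Persist

We start with a version of [DKdW18, Theorem 4.7], for which we include a proof.

**Lemma 4.1.** *If $h$ vanishes on $\{0,1\}^n$ and $\deg h\le2d$, then $h\in\mathrm{SDSOS}_{2d}(\mathcal G)$.*

*Proof.* Lowering exponents as in (3.2) writes $h$ as a multilinear polynomial plus a real linear combination of terms $m(x_i^2-x_i)$ with $\deg m\le2d-2$. This reduction is standard; compare [LS14, Lemma 3]. The multilinear part vanishes on $\{0,1\}^n$, so it is zero.

Factor each $m$ as $uv$ with monomials $u,v$ of degree at most $d-1$, and use $4uv=(u+v)^2-(u-v)^2$. All signs are absorbed by the constraints $\pm(x_i^2-x_i)$. ∎

**Theorem 4.2.** *For every $d\in\mathbb N$ the following hold.*

1. $\mathrm{SDSOS}^*_d(\mathcal G)\subseteq\mathrm{SONC}^*_d(\mathcal G)\subseteq\mathrm{SDSOS}^*_{2d}(\mathcal G)$, *and likewise without the stars.*
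2. $\mathrm{SONC}^*_d(\mathcal G)\subseteq\mathrm{SA}^*_d(\mathcal G)$.
3. *If $1-x_i\in\mathcal G$ for all $i$, then* $\mathrm{SA}^*_d(\mathcal G)\subseteq\mathrm{SDSOS}^*_{2d}(\mathcal G)$.

*Proof.* Part (1): The first inclusion follows from Section 2.2. For the second, consider a term $sG$ of degree at most $d$. Monomial squares are SDSOS generators, so let $s$ be as in (2.2). By (2.3), $\mathbf x^{\alpha(j)}-\mathbf x^\beta$ takes only the values $0$ and $1$ on $\{0,1\}^n$. By (3.1), $s$ therefore agrees on $\{0,1\}^n$ with the sum of binomial squares

$$t=s(\mathbf 1)\,\mathbf x^{2\beta}+\sum_{j=0}^r c_j\big(\mathbf x^{\alpha(j)}-\mathbf x^\beta\big)^2,$$

whose degree is at most $2\deg s$. Write $sG=tG+(s-t)G$ and apply Lemma 4.1 to the last term.

Part (2): Substituting $x_i^2=x_i+(x_i^2-x_i)$ repeatedly writes any monomial $m$ as a sum of terms $\mathbf x_IG$ of degree at most $\deg m$, where $G$ is a $\mathcal G$-product. Hence monomials and the terms (3.2) lie in $\mathrm{SA}^*_k(\mathcal G)$ whenever their degree is at most $k$. By (3.1), so does every SONC generator of degree $k$. Multiplying by $\mathcal G$-products gives the claim.

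Part (3): Consider a term $\mathbf x_I\overline{\mathbf x}_JG$ of degree at most $d$. By assumption $G'=\overline{\mathbf x}_JG$ is a $\mathcal G$-product. Write $\mathbf x_IG'=\mathbf x_I^2G'+(\mathbf x_I-\mathbf x_I^2)G'$ and apply Lemma 4.1 to the last term. ∎

### 4.2. SONC vs. SA

For the rest of the paper, fix $N>1$ and put

$$\mathcal G_N=\{1\}\cup\{\pm(x_i^2-x_i),\ N\pm x_i\ :\ i\in[n]\}.$$

We show that SONC\* does not contain SA\* over $\mathcal G_N$. The method, comparing the values of a certificate at different vertices, is that of [DKdW18, Theorem 5.1], which concerns the unstarred system. The square of our polynomial appears in [DKdW18, Lemma 3.1].

**Proposition 4.3.** *Let $n\ge2$ and $f=(1-x_1)(1-x_2)\in\mathrm{SA}^*_2(\mathcal G_N)$. Let $d\in\mathbb N$ and $K=(N/(N-1))^d$. If $f-\lambda\in\mathrm{SONC}^*_d(\mathcal G_N)$, then*

$$\lambda\le-\frac1{2K-1}<0.$$

*In particular, $f\notin\mathrm{SONC}^*_d(\mathcal G_N)$ for every $d$.*

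*Proof.* We claim that every $h\in\mathrm{SONC}^*_d(\mathcal G_N)$ satisfies

$$h(\mathbf 0)\le K\big(h(\mathbf e_1)+h(\mathbf e_2)\big).\tag{4.1}$$

By linearity we may take $h=sG$. If $G$ has a hypercube constraint as a factor, both sides vanish. Otherwise $G$ is a product of at most $d$ factors $N\pm x_l$, so $0<G(\mathbf 0)\le K\,G(\mathbf e_i)$ for $i=1,2$.

As $s$ is nonnegative, it remains to find $i\in\{1,2\}$ with $s(\mathbf 0)\le s(\mathbf e_i)$. For a monomial square either choice works. In (2.2), the nonconstant monomial $\mathbf x^\beta$ vanishes at $\mathbf 0$ and at $\mathbf e_i$ for some $i\in\{1,2\}$. The other terms of $s$ do not decrease from $\mathbf 0$ to $\mathbf e_i$. This proves (4.1).

For $h=f-\lambda$, inequality (4.1) reads $1-\lambda\le-2K\lambda$. ∎

### 4.3. SONC vs. SDSOS

Section 5.3 of [KdW19] also asserts that the SDSOS\* and SONC\* cones agree in each degree. Theorem 3.1 confirms this when $x_i,\,1-x_i\in\mathcal G$. Over $\mathcal G_N$, some loss of degree in Theorem 4.2(1) is unavoidable.

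**Proposition 4.4.** *For $n=6$ we have $\mathrm{SONC}^*_6(\mathcal G_N)\ne\mathrm{SDSOS}^*_6(\mathcal G_N)$.*

*Proof.* Let $\mathcal A=\{\{1,2,3\},\{1,4,5\},\{2,4,6\},\{3,5,6\}\}$ and

$$s=\sum_{A\in\mathcal A}\mathbf x_A^2-4\,\mathbf x_{[6]}.$$

The four even exponents are linearly independent and have average $\mathbf 1$. So $s$ is a circuit polynomial, and it is nonnegative by the arithmetic-geometric mean inequality.

Suppose that $s\in\mathrm{SDSOS}^*_6(\mathcal G_N)$. On $\{0,1\}^6$ it is then a sum of terms $q^2G$ of degree at most $6$, where $G$ is positive on $\{0,1\}^6$ and $q$ is a binomial with nonzero multilinear reduction $\tilde q$. Each $\tilde q$ has degree at most $3$ and vanishes at all zeros of $s$ in $\{0,1\}^6$.

Let $\mathbf x_B$ be a monomial of $\tilde q$ with $B$ minimal under inclusion. Then $\tilde q$, and hence $s$, is nonzero at the indicator vector of $B$. This forces $|B|=3$ and $B\in\mathcal A$. It follows that every monomial of $\tilde q$ is minimal, and thus indexed by a set in $\mathcal A$. It also follows that $G$ is constant.

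Any two sets in $\mathcal A$ intersect, so each $\tilde q^2G$ involves at most five variables. The multilinear reduction of their sum therefore lacks the monomial $\mathbf x_{[6]}$. In the multilinear reduction of $s$ this monomial has coefficient $-4$, a contradiction. ∎

## References

Statements and numbering in [DKdW18], [KdW19] and [LS14] refer to the arXiv versions.

- **[AM19]** A. A. Ahmadi and A. Majumdar, *DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization*, SIAM J. Appl. Algebra Geom. 3 (2019), 193–230.
- **[DKdW18]** M. Dressler, A. Kurpisz and T. de Wolff, *Optimization over the Boolean hypercube via sums of nonnegative circuit polynomials*, MFCS 2018, LIPIcs 117, 82:1–82:17; arXiv:1802.10004.
- **[Han88]** D. Handelman, *Representing polynomials by positive linear functions on compact convex polyhedra*, Pacific J. Math. 132 (1988), 35–62.
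- **[IdW16]** S. Iliman and T. de Wolff, *Amoebas, nonnegative polynomials and sums of squares supported on circuits*, Res. Math. Sci. 3 (2016), article 9.
- **[KdW19]** A. Kurpisz and T. de Wolff, *New dependencies of hierarchies in polynomial optimization*, ISSAC 2019; arXiv:1903.04996.
- **[Kri64]** J.-L. Krivine, *Anneaux préordonnés*, J. Analyse Math. 12 (1964), 307–326.
- **[LS14]** M. Laurent and Z. Sun, *Handelman's hierarchy for the maximum stable set problem*, J. Global Optim. 60 (2014), 393–423; arXiv:1305.7319.
- **[RVZ21]** L. M. Roebers, J. C. Vera and L. F. Zuluaga, *Sparse non-SOS Putinar-type Positivstellensätze*, arXiv:2110.10079.
- **[SA90]** H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990), 411–430.
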